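\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exmp}{Example}[section]
\newproof{pf}{Proof}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\Lap}{\mathcal{L}}

\begin{document}
\begin{frontmatter}

\title{The Least Diameter of Sparse Single-Input Laplacian Controllable Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hsu proposed interconnection schemes for designing a single-input Laplacian controllable graph under constraints on its diameter and maximum degree. In this work we determine, up to an absolute additive constant, how small the diameter of a sparse unweighted design can be. We first consider trees. For $3\le\Delta\le n$, the least diameter of a single-input Laplacian controllable tree with $n$ vertices and maximum degree at most $\Delta$ is $2\log_{\Delta-1}n+2\log^*\Delta+O(1)$, where $\log^*$ is the iterated logarithm. Without a degree bound it is therefore $2\log^*n+O(1)$, whereas forming composite graphs and appending paths, starting from finitely many trees, gives diameter at least of order $\log n$. In the second part we drop the degree bound and allow at most $n-1+\ell$ edges. The least diameter is then $2\log^*(n/(\ell+1))+O(1)$. The lower bounds hold for every real control vector, and the upper bounds use an input connected to one vertex. The upper bounds are existence results with large constants, obtained by interconnecting random trees and estimating Weil heights.
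\end{abstract}

\end{frontmatter}

\section{Introduction}
A network of agents that follows the consensus policy can often be steered through a single agent. Whether this is possible depends on the Laplacian eigenvectors of the communication graph, a connection that has been studied since the work of Tanner~\cite{tan04}. Symmetry is the best understood obstruction~\cite{rah09}, but its absence does not imply controllability. Positive results therefore tend to concern graphs with tractable eigenvectors, such as paths~\cite{par12}, multi-chains~\cite{hsu17a} and antiregular graphs~\cite{agu15}. These examples expose a conflict. A path has few edges and a large diameter, while an antiregular graph has diameter two and about $n^2/4$ edges. The problem of designing a controllable graph under such edge constraints was taken up in~\cite{hsu17b}.

Hsu~\cite{hsu18} approached this problem by interconnecting controllable graphs. He showed that controllability survives when a copy of a controllable cell graph is attached to each vertex of a controllable structure graph, when antiregular graphs are chained, and when a path is appended. He offered the resulting graphs as candidates for designs with a given number of vertices and constraints on the diameter and maximum degree. The chains were studied further by Hsu and Yang~\cite{hy19}, and their diameter is linear in the number of cells. The whiskering process of Hudoba de Badyn and Mesbahi~\cite{hm16}, a special case of the composite graph, produces controllable trees of diameter $O(\log n)$. We know of no earlier controllable trees whose diameter has a smaller order of growth. These works do not say how far their designs are from the best possible ones.

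The contribution of this paper is to answer that question for sparse graphs, up to an absolute additive constant. Theorem~\ref{thm:tree} shows that for $3\le\Delta\le n$ the least diameter of a single-input controllable tree on $n$ vertices with maximum degree at most $\Delta$ is
\[
2\log_{\Delta-1}n+2\log^*\Delta+O(1).
\]
The first term is needed by every tree with these parameters, so the second is the cost of controllability. Theorem~\ref{thm:edge} shows that, with at most $n-1+\ell$ edges and no degree bound, the least diameter is
\[
2\log^*\frac{n}{\ell+1}+O(1).
\]
The lower bounds come from counting branches. The main work is to show that, for this purpose, symmetry is essentially the only obstruction. We need exponentially many trees of a given depth whose grounded Laplacians have pairwise disjoint spectra, and we need them again at each greater depth. We choose the trees at random and show that no algebraic number is likely to be an eigenvalue. The composite graph of~\cite{hsu18} starts the induction, and it is also the means of spending the additional edges.

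The paper is arranged as follows. Section~2 fixes the notation and collects the tools. Section~3 proves the lower bounds and then builds the matching graphs. Section~4 lists some remaining questions.

\section{Preliminaries}
All graphs are connected, simple and unweighted, and $|G|$ is the order of $G$, that is, its number of vertices. Logarithms without a base are natural. We write $a^+=\max(a,0)$ and $\log^+a=(\log a)^+$. The number $\log^*a$ is the least number of applications of $\log_2$ that bring $a$ to a value at most $1$. All implied constants are absolute.

Let $\Lap_G$ be the Laplacian matrix of $G$. The graph is \emph{single-input Laplacian controllable} if the system
\[
\dot{\mathbf{x}}=-\Lap_G\mathbf{x}+\mathbf{c}\,u(t)
\]
is controllable for some real vector $\mathbf{c}$. We use the Popov--Belevitch--Hautus test in the following form.

\begin{thm}[\cite{chen99}]\label{thm:pbh}
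The pair $(\Lap_G,\mathbf{c})$ is controllable if and only if no eigenvector of $\Lap_G$ is orthogonal to $\mathbf{c}$. In particular, controllability forces all Laplacian eigenvalues to be simple.
\end{thm}

A rooted graph with root $r$ is called \emph{controllable} if $(\Lap_G,\ve_r)$ is controllable. Its \emph{depth} is the largest distance from $r$. A rooted tree is \emph{$b$-ary} if each vertex has at most $b$ children, and \emph{binary} if it is $2$-ary. Put
\[
M_G=\Lap_G+\ve_r\ve_r^T,\qquad p_G(x)=\det(M_G-xI),\qquad g_G(x)=\ve_r^T(M_G-xI)^{-1}\ve_r .
\]
The matrices $\Lap_G$ and $M_G$ have the same eigenvectors vanishing at $r$. Hence $G$ is controllable if and only if the rational function $g_G$ has degree $|G|$. In that case its poles are exactly the roots of $p_G$. Two rooted graphs are \emph{coprime} if their polynomials $p$ have no common root.

For a tree $T$, the matrix $M_T$ is positive definite and has determinant $1$ by the matrix-tree theorem. Thus the roots of $p_T$ lie in the set $\Lambda$ of algebraic units all of whose conjugates are real and positive.

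We use two interconnections. The graph $[G_1,\dots,G_t]$ is obtained by joining a new root to the roots of $G_1,\dots,G_t$. The \emph{composite graph} $G(H)$ of~\cite{hsu18}, also known as the rooted product~\cite{gm78}, is obtained by identifying each vertex of $G$ with the root of its own copy of $H$. It keeps the root of $G$. Taking Schur complements gives
\begin{align}
g_{[G_1,\dots,G_t]}(x)&=\frac{1}{t+1-x-\sum_i g_{G_i}(x)},\label{eq:join}\\
g_{G(H)}(x)&=g_G(\phi_H(x)),\qquad\text{where }\phi_H=1-1/g_H.\label{eq:comp}
\end{align}
We agree that $1/0=\infty$, that $1/\infty=0$, and that a sum or difference with an infinite term is $\infty$. All residues of the functions $g_{G_i}$ have the same sign, so poles do not cancel and \eqref{eq:join} holds at every real $x$.

\begin{lem}\label{lem:ops}
(a) If $G_1,\dots,G_t$ are controllable and pairwise coprime, then $[G_1,\dots,G_t]$ is controllable.

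(b) If $G$ and $H$ are controllable, then so is $G(H)$, and $x$ is a root of $p_{G(H)}$ if and only if $\phi_H(x)$ is a root of $p_G$.
\end{lem}
\begin{pf}
The denominator in \eqref{eq:join} has $\sum_i|G_i|$ distinct finite poles and a pole at infinity, so its degree is $1+\sum_i|G_i|$. In \eqref{eq:comp} the degrees multiply, and $g_G(\infty)=0$.\qed
\end{pf}
Part (b) and the case $t=1$ of part (a) are essentially Theorem~3.4 and Lemma~3.10 of~\cite{hsu18}. Criteria like (a) are standard for trees~\cite{ji12}.

Let $P_k$ be the path on $k$ vertices, rooted at an end. It is controllable. If $2-y=z+z^{-1}$, the three-term recurrence for its determinant gives
\begin{equation}\label{eq:path}
z^kp_{P_k}(y)=\sum_{i=0}^{2k}(-z)^i,\qquad g_{P_k}(y)=\frac{p_{P_{k-1}}(y)}{p_{P_k}(y)}=\frac{z^{2k}+z}{z^{2k+1}+1},
\end{equation}
where $p_{P_0}=1$ and the last expression is used for $z^2\neq1$. The roots of $p_{P_k}$ are $2+2\cos(2\pi a/(2k+1))$ for $1\le a\le k$. If $2k+1$ is prime, each has degree $k$ over $\mathbb{Q}$.

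We next recall the Weil height~\cite[Ch.~1]{bg06}. For each place $v$ of a number field $\mathbb{F}$, let $|\cdot|_v$ extend the usual real or $p$-adic absolute value of $\mathbb{Q}$. For a finitely supported function $S$ on the places, write
\[
\int S=\sum_v\frac{[\mathbb{F}_v:\mathbb{Q}_v]}{[\mathbb{F}:\mathbb{Q}]}\,S(v).
\]
Let $\iota(v)$ be $1$ at the infinite places and $0$ elsewhere, so that $\int\iota=1$. The height $h(a)=\int\log^+|a|_v$ does not depend on $\mathbb{F}$, and it vanishes at $0$ and at roots of unity. For $a\ne0$ we have $h(a)=\frac12\int\bigl|\log|a|_v\bigr|$ and $h(a^k)=|k|h(a)$. Moreover,
\[
h(aa')\le h(a)+h(a'),\qquad h(a_1+\dots+a_k)\le\sum_ih(a_i)+\log k .
\]
For $x\in\Lambda$ we use the field $\mathbb{Q}(x)$, whose infinite places are all real. We put
\[
u_x=1+h(x),\qquad X_T=\begin{cases}g_T(x)&\text{if this is finite,}\\0&\text{otherwise.}\end{cases}
\]
If $T=[T_1,\dots,T_t]$, then \eqref{eq:join} gives $h(X_T)\le h(x)+2t+1+\sum_ih(X_{T_i})$. Summing over the vertices yields
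\begin{equation}\label{eq:hbound}
h(X_T)\le3|T|u_x .
\end{equation}

A \emph{law} is a finitely supported probability distribution on controllable rooted trees. For a law $\mu$, let $s(\mu)$ be the largest order in its support, and let
\[
A(\mu)=\sup_{x\in\Lambda,\ c\in\mathbb{R}\cup\{\infty\}}\Prob_{T\sim\mu}\bigl(g_T(x)=c\bigr).
\]
Define $A^*(\mu)$ in the same way with $c\neq0$. Taking $c=\infty$, we get for every fixed rooted tree $U$
\begin{equation}\label{eq:cop}
\Prob_{T\sim\mu}(T\text{ is not coprime to }U)\le|U|\,A^*(\mu).
\end{equation}
Conditioning $\mu$ on its most probable order multiplies $A(\mu)$ by at most $s(\mu)$.

We say that $\mu$ \emph{admits} $t$ if independent samples $T_1,\dots,T_t$ are pairwise coprime with probability at least $1/2$. The distribution of $[T_1,\dots,T_t]$ conditioned on that event is then a law, denoted by $\mu^{[t]}$. It satisfies
\begin{equation}\label{eq:atom}
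A(\mu^{[t]})\le2tA^*(\mu)+2A(\mu)^t .
\end{equation}
Indeed, the value $0$ in \eqref{eq:join} requires an infinite term. Any other value prescribes a finite sum $\sum_ig_{T_i}(x)$. In that sum either all terms vanish, or some term is nonzero and is determined by the others.

The last tool is a special case of an incidence theorem of Pach and Sharir.

\begin{thm}[\cite{ps98}]\label{thm:ps}
Consider at most $m$ points and at most $m$ simple curves in the plane. If any two curves share at most two points and any two points lie on at most two curves, then there are $O(m^{4/3})$ incidences.
\end{thm}

\section{Main Results}
\subsection{The lower bounds}
A \emph{branch} of a graph is a rooted subtree that is joined to the rest of the graph by a single edge at its root. Suppose three isomorphic branches $T$ are joined to one vertex. Place an eigenvector of $M_T$ on one copy, its negative on another, and zero elsewhere. This gives two independent Laplacian eigenvectors with the same eigenvalue. By Theorem~\ref{thm:pbh}, a single-input Laplacian controllable graph has no such triple.

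Call a rooted tree \emph{lean} if no vertex has three children with isomorphic subtrees. Let $\tau_0=0$ and $\tau_{k+1}=3^{\tau_k}$, so that $\log^*\tau_k=k+O(1)$. Since $1+2\tau^2\le3^\tau$ for integers $\tau\ge0$, induction shows that there are at most $\tau_k$ lean trees of depth less than $k$, and that each has at most $\tau_k$ vertices.

\begin{lem}\label{lem:low}
Let $G$ be a single-input Laplacian controllable graph with $n$ vertices and diameter $D$.

(a) If $G$ is a tree of maximum degree at most $\Delta$, where $3\le\Delta\le n$, then $D\ge2\log_{\Delta-1}n+2\log^*\Delta-O(1)$.

(b) If $G$ has at most $n-1+\ell$ edges, then $D\ge2\log^*(n/(\ell+1))-O(1)$.
\end{lem}
\begin{pf}
(a) Let $b=\Delta-1$. Rooted at a center, $G$ is lean and has depth $r=\lceil D/2\rceil$. Take the largest $k$ with $\tau_k\le b$, so that $k\ge1$ and $k=\log^*\Delta+O(1)$. Since $n>\tau_k$, we have $r\ge k$. At most $3b^{r-k+1}$ vertices lie within distance $r-k+1$ of the root. Those at exactly this distance have subtrees of depth less than $k$. Hence $n\le3b^{r-k+1}\tau_k\le3b^{r-k+2}$, which gives (a).

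(b) Take a breadth-first spanning tree. Let $W$ consist of its root and the tree paths from the root to the ends of the remaining edges. Then $|W|\le2\ell D+1$, and every vertex outside $W$ forms a branch with its descendants.

Put $k=\lceil D/2\rceil$. Two disjoint branches of depth at least $k$ would contain vertices at distance greater than $D$. So the vertices outside $W$ whose branches have depth at least $k$ lie on one tree path from the root. Add these vertices, at most $D$ in number, to $W$. All other vertices lie in lean branches of depth less than $k$ that are joined to $W$. Each vertex of $W$ carries at most two branches of each type. Therefore
\[
n\le\bigl((2\ell+1)D+1\bigr)(1+2\tau_k^2)\le(\ell+1)(4k+1)\tau_{k+1},
\]
which gives (b).\qed
\end{pf}

\subsection{Seeds from composite graphs}
We begin the construction with composite graphs $P_k(H)$. By \eqref{eq:comp} and \eqref{eq:path}, their behavior at $x$ is governed by a number $z$ with $z+z^{-1}=2-\phi_H(x)$. The next lemma shows that a fixed finite list of cells always provides a $z$ of large height. Its proof uses an auxiliary function, in the manner of Zagier~\cite{zag93}.

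\begin{lem}\label{lem:cells}
There are a constant $c_0>0$ and controllable binary trees $H_1,\dots,H_J$, each having at most one child at the root, with the following property. For every $x\in\Lambda$ there is an index $j$ such that $y=\phi_{H_j}(x)$ is finite and $h(z)\ge c_0u_x$, where $z+z^{-1}=2-y$.
\end{lem}
\begin{pf}
We first find, for each real $\xi\in(0,2)$, a tree $H$ of the stated kind with $\phi_H(\xi)$ finite and negative.

For $1<\xi<2$ take $P_2$, since $\phi_{P_2}(\xi)=\xi(2-\xi)/(1-\xi)$. For $0<\xi<1$ write $2-\xi=\zeta+\zeta^{-1}$ with $|\zeta|=1$. We can make $\zeta^{2k}$ arbitrarily close to $\zeta^{-2}$ with $k\ge1$. By \eqref{eq:path}, $\phi_{P_k}(\xi)$ is then arbitrarily close to $-\xi/(1-\xi)<0$. For $\xi=1$, note that $P_2$ and $P_5$ are coprime and $g_{P_2}(1)=g_{P_5}(1)=0$. Thus $g_{[P_2,P_5]}(1)=1/2$. Applying the operation $T\mapsto[T]$ three times gives the values $2$, $-1$ and $1/2$. The resulting tree has $\phi_H(1)=-1$.

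For real $y$ put $\Gamma(y)=\bigl|\log|z|\bigr|$, where $z+z^{-1}=2-y$, and set $\Gamma(\infty)=0$. The function $\Gamma$ is continuous on $\mathbb{R}$, is positive outside $[0,4]$, and satisfies $\Gamma(y)\ge\log^+|y|-\log4$.

Let $f(\xi)=\xi(\xi-2)(\xi-3)^2(\xi-4)$. On $[2,4]$ we have $|f(\xi)|=\xi a(1-a)$ with $a=(\xi-3)^2$, so $|f|<1$ there. Choose $\kappa>0$ with $|f|<\exp(-\kappa)$ on $\{0\}\cup[2,4]$, and let $F=(\kappa+\log|f|)^+$ on $[0,\infty)$. This function is continuous and is $O(\log\xi)$ at infinity. It vanishes outside the union of a compact subset of $(0,2)$ and a closed half-line contained in $(4,\infty)$.

Take $H_1=P_1$, for which $\phi_{H_1}(\xi)=\xi$. This cell covers the half-line, and by compactness finitely many of the cells found above cover the compact set. So for some $c>0$,
\[
\sum_{j=1}^J\Gamma(\phi_{H_j}(\xi))\ge\max\bigl\{cF(\xi),\ \log^+\xi-\log4\bigr\}\qquad(\xi>0).
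\]
Average this inequality over the conjugates $\xi$ of $x$. Since $x$ is a unit, $f(x)$ is a nonzero algebraic integer, so the mean of $F$ is at least $\kappa$. The mean of $\log^+\xi$ is $h(x)$. Hence for some $j$ the mean of $\Gamma(\phi_{H_j}(\xi))$ is at least $2c_0u_x$, with an absolute $c_0>0$. For this $j$ the number $x$ is not a pole of $\phi_{H_j}$, since otherwise all its conjugates would be poles and the mean would vanish. Finally, $h(z)$ is at least half of this mean.\qed
\end{pf}

We call such an index $j$ \emph{good} for $x$, and we put $K=2\max_j|H_j|$. The following property is the one that our induction will carry.

A law is \emph{$(\sigma,\alpha,B)$-rich} if its trees have orders in $[\sigma,K\sigma]$ and it satisfies two conditions.
\begin{itemize}
\item[(R1)] Two independent samples fail to be coprime with probability at most $1/B$.
\item[(R2)] For every $x\in\Lambda$ and every function $S\ge0$ on the places of $\mathbb{Q}(x)$ with $\int S\le B\sigma u_x$,
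\[
\Ex\int\bigl(\log|X_T|_v-S(v)\bigr)^+\ge\alpha\sigma u_x .
\]
\end{itemize}
Informally, (R2) says that the denominator of $X_T$ tends to contain a large factor that is new, even when a much larger list of old factors is prescribed.

For a large integer $N$, let $m$ be the number of integers $k\in[N,2N]$ with $2k+1$ prime. By the prime number theorem, $m\ge N/\log N$. Let $\beta_j$ be the uniform law on the $m$ trees $P_k(H_j)$. These trees are binary and controllable, and their orders lie in $[N,KN]$.

\begin{lem}\label{lem:seed}
The following hold for all sufficiently large $N$.

(a) For $T\sim\beta_j$, every root of $p_T$ has degree at least $N$. A fixed rooted tree $U$ fails to be coprime to $T$ with probability at most $|U|/(Nm)$.

(b) If $j$ is good for $x\in\Lambda$, or if $x\in\Lambda$ has degree at least $N$, then every value of $g_T(x)$ has $\beta_j$-probability at most $(K+1)/m$.

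(c) The law $J^{-1}\sum_j\beta_j$ is $(N,\alpha_0,N^{3/4})$-rich, where $\alpha_0=c_0/(2J)$.
\end{lem}
\begin{pf}
(a) If $x$ is a root of $p_{P_k(H_j)}$, then $\phi_{H_j}(x)$ has degree $k$. Thus $x$ has degree at least $N$, and it determines $k$. The polynomial $p_U$ has at most $|U|/N$ irreducible factors of such degree.

(b) Put $y=\phi_{H_j}(x)$. When $y$ is finite and $z^2\ne1$, formula \eqref{eq:path} shows that $g_{P_k}(y)$ determines $z^{2k}$. If $j$ is good, then $z$ is not a root of unity, so the $m$ values are distinct. If $x$ has degree at least $N>K$, then $y$ is finite and has degree at least $2N/K$. So $z^2$ is not a root of unity of order less than $N/K$, and at most $K+1$ integers $k\in[N,2N]$ give the same $z^{2k}$.

(c) Condition (R1) follows from (a), since $K/m\le N^{-3/4}$. For (R2), fix $x$ and a good $j$, and write $X_k=g_{P_k}(y)$, which is finite. By \eqref{eq:path}, $z^{2k}=(z-X_k)/(zX_k-1)$. Taking heights gives
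\begin{equation}\label{eq:seedh}
h(X_k)\ge(k-1)h(z)-\log2\ge(N-1)c_0u_x-\log2 .
\end{equation}

We claim that at each place $v$ at most one of the $m$ indices $k$ has $|X_k|_v>N^{5\iota(v)}$. Suppose first that $v$ is finite. If $|y|_v>1$, then $|X_k|_v=|y|_v^{-1}<1$ for all $k$. If $|y|_v\le1$, then $|X_k|_v>1$ implies $|p_{P_k}(y)|_v<1$, and $z$ is a unit at each place above $v$. For distinct primes $2k+1$ and $2k'+1$, Euclid's algorithm shows that $\sum_{i\le2k}w^i$ and $\sum_{i\le2k'}w^i$ generate the unit ideal of $\mathbb{Z}[w]$. By \eqref{eq:path}, two such indices are impossible.

If $v$ is real, then $|X_k|_v>N^5$ implies that the image of $y$ is within $N^{-5}$ of a root of $p_{P_k}$. For distinct primes $q=2k+1$ and $q'=2k'+1$, the corresponding roots differ by
\[
4\,\Bigl|\sin\pi\Bigl(\frac aq+\frac{a'}{q'}\Bigr)\sin\pi\Bigl(\frac aq-\frac{a'}{q'}\Bigr)\Bigr|\ge\frac{16}{(qq')^2}>2N^{-5}.
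\]
This proves the claim. Consequently
\[
\frac1m\sum_k\int\min\bigl(\log^+|X_k|_v,S(v)\bigr)\le\frac1m\int S+5\log N .
\]
When $\int S\le N^{7/4}u_x$, the right side is at most $(N^{3/4}+5)u_x\log N$. Subtract it from \eqref{eq:seedh} and multiply by the weight $1/J$ of $\beta_j$. This gives (R2).\qed
\end{pf}

\subsection{Interconnecting many trees}
The next lemma is the central step. One more unit of depth turns a parameter $B$ that is polynomial in $t$ into one that is exponential in a power of $t$. The third step of the proof follows the idea of Gallagher's larger sieve~\cite{gal71}: frequent divisibility forces frequent congruences, and these are limited by the size of a difference.

\begin{lem}\label{lem:tower}
There is a constant $t_*$ with the following property. Let $\mu$ be $(\sigma,\alpha,B)$-rich with $\sigma\ge1$, and let $t\ge t_*$ be an integer such that
\[
\alpha\ge t^{-1/10},\qquad\sigma\le t^4,\qquad B\ge t^3 .
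\]
Then $\mu$ admits $t$, and $\mu'=\mu^{[t]}$ is $\bigl(t\sigma+1,\alpha/2,\exp(t^{1/4})\bigr)$-rich. Moreover, $A^*(\mu')\le\exp(-t^{1/3})$ and $A(\mu')\le1/2$.
\end{lem}
\begin{pf}
By (R1), $t$ independent samples fail to be pairwise coprime with probability at most $1/(2t)$. So $\mu$ admits $t$, and the orders of $\mu'$ lie in the required range.

Fix $x\in\Lambda$, and put $u=u_x$, $\bar h=3K\sigma u$ and $w=\lfloor\sqrt t\rfloor$. By \eqref{eq:hbound}, $h(X_T)\le\bar h$ for $T\sim\mu$. By (R1), $g_T(x)=\infty$ with probability at most $B^{-1/2}\le t^{-3/2}$.

\emph{Step 1: sums take each value rarely.} Draw independent copies $X_1,X_1',\dots,X_w,X_w'$ of $X_T$ in this order, and put $Z_i=X_i'-X_i$. Call $i$ \emph{fresh} if $Z_i$ is not a combination of $Z_1,\dots,Z_{i-1}$ with coefficients in $\{0,\pm1\}$. If $i$ is not fresh, then $X_i'$ is a signed sum of at most $2w$ earlier variables. In that case $\log|X_i'|_v\le S_i(v)$ at every place, where
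\[
S_i(v)=\iota(v)\log(2w)+\sum_{X\text{ drawn before }X_i'}\log^+|X|_v .
\]
We have $\int S_i\le2w\bar h+\log(2w)\le B\sigma u$. Condition on the earlier variables and apply (R2). The quantity $\int(\log|X_i'|_v-S_i)^+$ is at most $\bar h$, and it vanishes unless $i$ is fresh. So $i$ is fresh with conditional probability at least $\alpha/(3K)$.

The fresh $Z_i$ have distinct subset sums. For independent fair bits $\delta_i$, the variable $\sum_i(X_i+\delta_iZ_i)$ is distributed as a sum $W$ of $w$ independent copies of $X_T$. Hence for every $c$,
\[
\Prob(W=c)\le\Ex\,2^{-\#\{\text{fresh indices}\}}\le\Bigl(1-\frac{\alpha}{6K}\Bigr)^w\le\varepsilon:=\tfrac12\exp(-t^{1/3}).
\]
The same bound holds for a sum of $t$ copies. By \eqref{eq:join}, $A^*(\mu')\le2\varepsilon$. The value $0$ has $\mu'$-probability at most $2t\cdot t^{-3/2}$, so $A(\mu')\le1/2$. Condition (R1) for $\mu'$ follows from \eqref{eq:cop}, because $s(\mu')\le K(t^5+1)$. It remains to prove (R2).

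\emph{Step 2: the sum has large height.} Now let $T_1,\dots,T_t$ be independent samples of $\mu$, without conditioning. Write $X_i=X_{T_i}$ and $Y=t+1-x-\sum_iX_i$, and redefine
\[
S_i(v)=\iota(v)\log(2t)+\log^+|t+1-x|_v+\sum_{j\ne i}\log^+|X_j|_v .
\]
At each place at most one $i$ has $\log|X_i|_v>S_i(v)$, and for that $i$ we have $|Y|_v\ge2^{-\iota(v)}|X_i|_v$. Therefore
\[
\log^+|Y|_v\ge\sum_i\bigl(\log|X_i|_v-S_i(v)\bigr)^+ .
\]
The function $S_i$ is independent of $X_i$, and $\int S_i\le t^3\sigma u$. So (R2) gives
\begin{equation}\label{eq:big}
\Ex\,h(Y)\ge t\alpha\sigma u .
\end{equation}

\emph{Step 3: little of this height is at prescribed places.} Let $W$ be the sum of $X_1,\dots,X_w$, and let $W'$ be the sum of the next $w$ variables. For every place $v$ and every $\rho>0$,
\begin{equation}\label{eq:coll}
\Prob(|Y|_v<\rho)\le4\,\Prob(|W-W'|_v<\rho).
\end{equation}
To see this, condition on the other variables, so that $Y=c-W-W'$. At a real place, partition $\mathbb{R}$ into the intervals $[a\rho,(a+1)\rho)$ with $a\in\mathbb{Z}$, and let $\pi_a$ be the probability that $W$ lies in the $a$th one. The inequality $|Y|_v<\rho$ leaves at most four values for the sum of the interval indices of $W$ and $W'$. By the Cauchy--Schwarz inequality, each value has probability at most $\sum_a\pi_a^2$, and this is at most $\Prob(|W-W'|_v<\rho)$. At a finite place, argue in the same way with the cosets of the additive group $\{a:|a|_v<\rho\}$.

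Put $\tilde X=1/Y$ if $Y\ne0$ and $\tilde X=0$ otherwise, so that $h(\tilde X)=h(Y)$. Define $\tilde Z$ from $W-W'$ in the same way. Let $S\ge0$ satisfy $\int S\le\exp(t^{1/4})(t\sigma+1)u$. By \eqref{eq:coll} and Step~1,
\begin{align*}
\Ex\min\bigl(\log^+|\tilde X|_v,S(v)\bigr)&\le\int_0^{S(v)}\Prob\bigl(|Y|_v<\exp(-a)\bigr)\,da\\
&\le4\varepsilon S(v)+4\,\Ex\log^+|\tilde Z|_v .
\end{align*}
Here the first term accounts for the event $W=W'$. Now sum over the places. We have $\varepsilon\int S\le\sigma u$ and $h(\tilde Z)\le2w\bar h+\log(2w)$. Together with \eqref{eq:big}, this yields
\[
\Ex\int\bigl(\log|\tilde X|_v-S(v)\bigr)^+\ge\bigl(t\alpha-O(\sqrt t)\bigr)\sigma u .
\]

\emph{Step 4: conditioning.} Outside an event of probability at most $2t^{-1/2}$, the $T_i$ are pairwise coprime and all $g_{T_i}(x)$ are finite. In that case $\tilde X=X_{[T_1,\dots,T_t]}$. Since $h(\tilde X)\le2t\bar h$ always, discarding the exceptional event costs $O(\sqrt t\,\sigma u)$. The integrand is nonnegative, so the expectation under $\mu'$ is also at least $(t\alpha-O(\sqrt t))\sigma u$. As $\alpha\ge t^{-1/10}$, this exceeds $(\alpha/2)(t\sigma+1)u$ when $t_*$ is large.\qed
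\end{pf}

We now iterate. Fix a sufficiently large absolute constant $t_1\in\mathbb{N}$. Let $\mu_0$ be the law of Lemma~\ref{lem:seed}(c) with $N=\sigma_0=t_1^4$. For $i\ge1$ put
\[
\mu_i=\mu_{i-1}^{[t_i]},\qquad\sigma_i=t_i\sigma_{i-1}+1,\qquad t_{i+1}=\bigl\lfloor\exp(t_i^{1/4}/3)\bigr\rfloor .
\]
Lemma~\ref{lem:tower} applies at every stage, because $\sigma_i\le t_i^6\le t_{i+1}^4$ and $2^{-i}\alpha_0\ge t_{i+1}^{-1/10}$. Thus the orders of $\mu_i$ lie in $[\sigma_i,K\sigma_i]$, and
\begin{equation}\label{eq:mu}
A^*(\mu_i)\le\exp(-t_i^{1/3}).
\end{equation}
By (R1), $\mu_i$ also admits $t_i$. Let $\lambda_i$ be $\mu_i^{[t_i]}$ conditioned on its most probable order. From \eqref{eq:atom}, \eqref{eq:mu} and $A(\mu_i)\le1/2$ we obtain
\begin{equation}\label{eq:lam}
t_i\le s(\lambda_i)\le K(t_i\sigma_i+1)\le Kt_i^7,\qquad A(\lambda_i)\le\exp(-t_i^{1/3}/2).
\end{equation}
The trees of $\mu_i$ and $\lambda_i$ are $t_i$-ary and have depth at most $i+O(1)$. Since $t_{i+1}^{1/5}\ge2^{t_i^{1/5}}$, we also have
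\begin{equation}\label{eq:star}
i\le\log^*t_i+O(1).
\end{equation}

\subsection{Interconnecting under a degree bound}
Once $t_i$ reaches the degree bound, we have to continue indefinitely with a fixed number of children. This requires a different source of growth. We obtain it from incidence geometry, following the approach of Elekes to sum-product estimates~\cite{ele97}. An \emph{atom} of a random variable is the probability of one of its values.

\begin{lem}\label{lem:cf}
Let $U_0,\dots,U_3$ be independent random variables that take finitely many values in $\mathbb{R}\cup\{\infty\}$ and have all atoms at most $\eta$. Then for every real $c$,
\[
\Prob\Bigl(U_3-\frac{1}{U_2-\frac{1}{U_1-U_0}}=c\Bigr)=O(\eta^{4/3}).
\]
\end{lem}
\begin{pf}
We may assume $\eta\le1/2$. Given $U_0,U_1,U_2$, at most one value of $U_3$ solves the equation. So the outcomes in which $U_0=U_1$, or one of $U_0,U_1,U_2$ is infinite, contribute at most $4\eta^2$. In the other outcomes the equation implies that $V=1/(U_3-c)$ is finite and
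\[
(U_1-U_0)(U_2-V)=1 .
\]
Put $q=\lfloor1/\eta\rfloor$. A distribution with atoms at most $1/q$ is a convex combination of uniform distributions on $q$-element sets. We may therefore assume that $U_0,U_1,U_2,V$ are uniform on such sets. We are then counting incidences between at most $q^2$ points $(U_1,U_2)$ and at most $q^2$ translates of a hyperbola. Theorem~\ref{thm:ps}, applied to each of the two components of the hyperbola, bounds the count by $O(q^{8/3})$. Dividing by $q^4$ completes the proof.\qed
\end{pf}

\begin{lem}\label{lem:keep}
There is a constant $c_1\in(0,1)$ with the following property. Let $b\ge2$, and let $\nu_0$ be a law with $s(\nu_0)A(\nu_0)\le c_1b^{-66}$. Then the laws $\nu_{k+1}=\nu_k^{[b]}$ are defined for all $k\ge0$, and
\[
s(\nu_k)\le2b^ks(\nu_0),\qquad A(\nu_k)\le27\,b^{15-4k}A(\nu_0).
\]
\end{lem}
\begin{pf}
The first bound follows from $s(\nu_{k+1})\le bs(\nu_k)+1$. We show by induction on $j$ that $\nu_{4j}$ is defined and that $\varepsilon_j:=A(\nu_{4j})\le b^{-16j}A(\nu_0)$.

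Assume this for $j$. By \eqref{eq:atom}, each step multiplies $A$ by at most $3b$. So, successively for $k=4j+i$ with $0\le i\le3$, we get
\[
A(\nu_k)\le(3b)^i\varepsilon_j\le27\,b^{15-4k}A(\nu_0).
\]
It follows that $b^2s(\nu_k)A(\nu_k)\le54\,b^{17}s(\nu_0)A(\nu_0)\le1/2$. By \eqref{eq:cop}, $\nu_k$ admits $b$.

Take $T\sim\nu_{4j+3}$ and follow its first child three times. Formula \eqref{eq:join} expresses $1/g_T(x)$ as the continued fraction of Lemma~\ref{lem:cf}. Here $U_0$ is the value of $g$ on the last subtree reached. Each other $U_i$ is $b+1-x$ minus the sum of the values of $g$ on the $b-1$ siblings at the corresponding level. Removing the three conditionings along this chain costs a factor of at most $8$. The $U_i$ are then independent, and their atoms are at most $9b^3\varepsilon_j$. Hence $A^*(\nu_{4j+3})=O(b^4\varepsilon_j^{4/3})$.

By \eqref{eq:atom}, $\varepsilon_{j+1}=O(b^6\varepsilon_j^{4/3})$. Since $\varepsilon_j^{1/3}\le c_1^{1/3}b^{-22}$, this is at most $b^{-16}\varepsilon_j$ when $c_1$ is small.\qed
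\end{pf}

For large $b$, one of the laws $\lambda_i$ will serve as $\nu_0$. For small $b$ we use the following lemma.

\begin{lem}\label{lem:bin}
For every $\delta>0$ there is a law $\lambda$ on binary trees of a single order such that $s(\lambda)^2A(\lambda)\le\delta$.
\end{lem}
\begin{pf}
Take $N$ large and put $\eta=(K+1)/m=O(N^{-1}\log N)$. Draw independent trees $V_1,\dots,V_{6J}$, the first six from $\beta_1$, the next six from $\beta_2$, and so on. Let $Q_0=P_1$ and $Q_k=[Q_{k-1},V_k]$. For $x\in\Lambda$ put $\gamma_k=g_{Q_k}(x)$ and $U_k=3-x-g_{V_k}(x)$. Then
\[
\gamma_k=\frac1{U_k-\gamma_{k-1}} .
\]
Call $k$ \emph{spread} if the atoms of $U_k$ are at most $\eta$. If $k$ is spread, each nonzero value of $\gamma_k$ has probability at most $\eta$. The value $\gamma_k=0$ requires $U_k=\infty$ or $\gamma_{k-1}=\infty$. So if $k-1$ and $k$ are spread, the atoms of $\gamma_k$ are at most $2\eta$. If $k-4,\dots,k$ are spread, we can apply Lemma~\ref{lem:cf} to $\gamma_{k-3},U_{k-2},U_{k-1},U_k$. Each nonzero value of $\gamma_k$ then has probability $O(\eta^{4/3})$.

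If $x$ has degree at least $N$, every index is spread by Lemma~\ref{lem:seed}(b). If $x$ has smaller degree, every $U_k$ is finite by Lemma~\ref{lem:seed}(a), and the six indices belonging to a good $j$ are spread. At the last of these six indices, all atoms of $\gamma_k$ are $O(\eta^{4/3})$, because $\gamma_k=0$ now forces $\gamma_{k-1}=\infty$. Each later step applies an independent random bijection of $\mathbb{R}\cup\{\infty\}$ and so preserves this bound. In both cases the atoms of $\gamma_{6J}$ are $O(\eta)$, and those at nonzero values are $O(\eta^{4/3})$.

By Lemma~\ref{lem:seed}(a), with probability $1-O(1/m)$ the trees $Q_{k-1}$ and $V_k$ are coprime for every $k$. Conditioning $Q_{6J}$ on this event gives a law $\nu$ on binary trees with
\[
s(\nu)=O(N),\qquad A(\nu)=O(\eta),\qquad A^*(\nu)=O(\eta^{4/3}).
\]
Since $N\eta^{4/3}\to0$, the law $\nu$ admits $2$. By \eqref{eq:atom}, $\nu_0=\nu^{[2]}$ satisfies $s(\nu_0)A(\nu_0)=O(N\eta^{4/3})$. Fix $N$ so that Lemma~\ref{lem:keep} applies with $b=2$. Then $s(\nu_k)^3A(\nu_k)\to0$ as $k\to\infty$. Take $k$ large and condition $\nu_k$ on its most probable order.\qed
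\end{pf}

\subsection{Trees of every order}
\begin{lem}\label{lem:all}
For all integers $b\ge2$ and $n\ge1$, there is a controllable $b$-ary tree with exactly $n$ vertices and depth at most $\log_bn+\log^*b+O(1)$.
\end{lem}
\begin{pf}
We first choose a law $\nu_0$ on $b$-ary trees of a single order such that
\begin{equation}\label{eq:start}
s(\nu_0)^2A(\nu_0)\le c_1b^{-66}.
\end{equation}
If $b<3Kt_1$, put $i=0$ and take $\nu_0$ from Lemma~\ref{lem:bin} with $\delta=c_1(3Kt_1)^{-66}$. Otherwise let $i$ be the largest index with $3Kt_i\le b$, and take $\nu_0=\lambda_i$. In this case \eqref{eq:start} follows from \eqref{eq:lam}, because $b<3K\exp(t_i^{1/4}/3)$ and $t_1$ is large. By \eqref{eq:star}, $i\le\log^*b+O(1)$.

Let $\nu_{j+1}=\nu_j^{[b]}$, as in Lemma~\ref{lem:keep}, and denote the sequence
\[
\mu_1,\dots,\mu_i,\nu_0,\nu_1,\nu_2,\dots
\]
by $\pi_1,\pi_2,\dots$. The orders of $\pi_k$ lie in an interval $[a_k,s_k]$. We take $[\sigma_k,K\sigma_k]$ for $k\le i$, and a single point for $k>i$. Then $s_1=O(1)$, and the trees of $\pi_k$ are $b$-ary with depth at most $s_1+k$.

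Put $q_k=2Kt_{k+1}$ for $k<i$, $q_k=2Kt_i$ for $k=i$, and $q_k=b-1$ for $k>i$. In every case
\begin{equation}\label{eq:fill}
q_k\le b-1,\qquad s_{k+1}\le1+s_k+q_ka_k,\qquad(q_k+s_k)s_kA^*(\pi_k)<1 .
\end{equation}
The first two inequalities follow from the definitions and \eqref{eq:lam}. For $k\le i$ the third follows from \eqref{eq:mu}, since $s_k\le Kt_k^6$ and $q_k\le2K\exp(t_k^{1/4})$. For $k>i$, Lemma~\ref{lem:keep} and \eqref{eq:start} bound its left side by $216\,c_1b^{-50}$.

We now show by induction on $k$ that every $n\le s_k$ is the order of a controllable $b$-ary tree of depth at most $s_1+k$. For $k=1$ use paths. Given the statement for $k$, fix such trees $R_1,\dots,R_{s_k}$ with $|R_r|=r$. By \eqref{eq:cop} and \eqref{eq:fill}, we can successively choose $T_1,\dots,T_{q_k}$ in the support of $\pi_k$ that are pairwise coprime and coprime to every $R_r$.

For $s_k<n\le s_{k+1}$, take the least $j\ge0$ such that
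\[
r:=n-1-|T_1|-\dots-|T_j|\le s_k .
\]
By \eqref{eq:fill}, such a $j\le q_k$ exists, and $r\ge1$ by minimality. The tree $[T_1,\dots,T_j,R_r]$ is $b$-ary, has $n$ vertices and has depth at most $s_1+k+1$. It is controllable by Lemma~\ref{lem:ops}(a). This completes the induction.

Finally, $s_{i+1+j}\ge b^j$ for $j\ge0$. So $k=i+1+\lceil\log_bn\rceil$ suffices.\qed
\end{pf}

\begin{thm}\label{thm:tree}
Let $3\le\Delta\le n$. The least diameter of a single-input Laplacian controllable tree with $n$ vertices and maximum degree at most $\Delta$ is
\[
2\log_{\Delta-1}n+2\log^*\Delta+O(1).
\]
The upper bound holds with the input connected to one vertex.
\end{thm}
\begin{pf}
The lower bound is Lemma~\ref{lem:low}(a). For the upper bound apply Lemma~\ref{lem:all} with $b=\Delta-1$, and note that the diameter is at most twice the depth.\qed
\end{pf}

\begin{exmp}
For fixed $\Delta$, Theorem~\ref{thm:tree} says that controllability adds only a constant to the least diameter of a tree. For $\Delta=n$ it gives $2\log^*n+O(1)$.

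For comparison, start from a finite stock of rooted trees, together with all paths, and apply the operations $G(H)$ and $[G]$ of~\cite{hsu18} any number of times. The first multiplies orders and adds depths, and the second adds one to both. By induction, every resulting tree of depth $d$ has at most $C^d$ vertices, where $C$ depends only on the stock. Its diameter is therefore at least $\log_Cn$.
\end{exmp}

\subsection{Adding edges}
We finally show that one composite graph, with a cell drawn from one of the laws $\lambda_i$, makes the best use of additional edges, up to an additive constant in the diameter.

\begin{thm}\label{thm:edge}
Let $n\ge2$ and $\ell\ge0$ be integers. The least diameter of a single-input Laplacian controllable graph with $n$ vertices and at most $n-1+\ell$ edges is
\[
2\log^*\frac{n}{\ell+1}+O(1).
\]
The upper bound holds with the input connected to one vertex.
\end{thm}
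\begin{pf}
The lower bound is Lemma~\ref{lem:low}(b). For the upper bound put $r=n/(\ell+1)$. Take the least $i\ge1$ with $t_i\ge r$, and let $\sigma=s(\lambda_i)\ge r$. By \eqref{eq:lam}, \eqref{eq:star} and the definition of $t_i$, both $i$ and $\log^*\sigma$ are at most $\log^*r+O(1)$. Lemma~\ref{lem:all} with $b=6\sigma$ gives controllable trees of all orders up to $6\sigma$, with depth at most $\log^*r+O(1)$. So we may assume $n>6\sigma$. Write $n-1=k\sigma+\rho$ with $1\le\rho\le\sigma$ and $k\ge5$, and let $R$ be such a tree of order $\rho$.

Let $F$ be the fan obtained by joining one new vertex to all vertices of $P_{k-1}$, and keep the root of the path. It has $2k-3$ edges and depth $2$. Its Laplacian eigenvalues are $0$, $k$, and
\[
3-2\cos\frac{\pi j}{k-1}\in(1,5),\qquad1\le j\le k-2 .
\]
They are distinct. The first two have eigenvectors that are constant and nonzero on the path. The others have the nonconstant Laplacian eigenvectors of the path, extended by zero. None vanishes at the root, so $F$ is controllable.

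Let $E$ be the set of eigenvalues of $M_F$ that have degree at most $\sigma$. By interlacing, at most three eigenvalues of $M_F$ lie outside $(1,5)$. Hence at most $3\sigma$ members of $E$ have a conjugate outside $(1,5)$. By Kronecker's theorem, every other member has the form $3+\zeta+\zeta^{-1}$ for a root of unity $\zeta$. Such a $\zeta$ has degree at most $2\sigma$, and hence order at most $8\sigma^2$. Thus $|E|=O(\sigma^4)$.

Take $H\sim\lambda_i$. A common root $x$ of $p_R$ and $p_{F(H)}$ lies in $\Lambda$ and has degree at most $\sigma$. By Lemma~\ref{lem:ops}(b) it satisfies $\phi_H(x)\in E$. The probability that such a root exists is therefore at most $\sigma|E|A(\lambda_i)$, which is less than $1$ by \eqref{eq:lam}. So some $H$ makes $F(H)$ and $R$ coprime.

By Lemma~\ref{lem:ops}, the graph $[F(H),R]$ is controllable. It has $n$ vertices and depth at most $\log^*r+O(1)$. It has $n-1+(k-2)$ edges, and $k<n/\sigma\le\ell+1$.\qed
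\end{pf}

\begin{exmp}
For $0<\varepsilon<1$ and $n\ge1/\varepsilon$, a budget of $(1+\varepsilon)n$ edges gives least diameter $2\log^*(1/\varepsilon)+O(1)$. In particular, the diameter of single-input Laplacian controllable graphs with $n+o(n)$ edges must tend to infinity, although it can do so arbitrarily slowly.
\end{exmp}

\section{Conclusions and Future Works}
We have determined, up to an absolute additive constant, the least diameter of a single-input Laplacian controllable graph in two settings: trees with a degree bound, and graphs with an edge budget. In both settings the diameter forced by repeated branches is attained by interconnecting suitably chosen coprime graphs.

Several questions remain. Our constants are very large and the trees are chosen at random, so an explicit construction for networks of moderate size would be useful. We have not treated a degree bound and a positive number of additional edges together. Our results also concern exact controllability only, and give no bound on the control energy. It would be interesting to know how the least diameter changes when the energy is constrained as well.

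\end{document}
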